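# How Many Features Preserve a Regularization Path? Tight Bounds for Least Squares Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rescaled features must be kept so that a regularized least squares classifier, retrained on those features, stays accurate for every value of the regularization parameter. Accuracy means root-mean-square error at most $\epsilon$ in the predictions on the $d$ training documents, which controls the error on all queries in their span. Earlier methods ignore the labels and keep order $d/\epsilon^2$ features. We show that if the labels may be used, the worst-case answer for data of condition number at most $\kappa$, where $\kappa\ge2$, is

$$\Theta\!\left(d\cdot\min\left\{d,\ \ln\kappa\cdot\ln\!\Big(1+\frac{\epsilon^{-2/3}}{\ln\kappa}\Big)\right\}\right).$$

For large $d$, this is $\Theta(d\log(1/\epsilon))$ when $\kappa$ is constant and $\Theta(d/\epsilon^{2/3})$ when $\kappa$ is unrestricted. Adding a probabilistic guarantee for each query outside the span adds a term $\Theta(1/\epsilon^2)$ to the bound.

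**General Terms:** Algorithms, Theory

**Keywords:** Feature Selection, Regularization Path, Lower Bounds, Regularized Least Squares Classification

## 1. INTRODUCTION

A text classifier is often built in two stages. A small vocabulary is chosen first, and then the classifier is trained and its regularization parameter $\lambda$ is tuned. When the vocabulary is chosen, the labels are available but $\lambda$ is not.

Dasgupta, Drineas, Harb, Josifovski and Mahoney [5] gave worst-case guarantees for feature selection in Regularized Least Squares Classification (RLSC). They sample $\tilde O(d/\epsilon^2)$ features for $d$ documents. Their analysis eliminates $\lambda$, so that one sample serves the whole regularization path. Their method is unsupervised, and in their experiments the supervised Information Gain heuristic often does better. This raises the question of how far the labels can improve a guarantee that must hold for all $\lambda$.

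We answer this question up to constant factors, within the protocol of [5]: select features, rescale them, and retrain with the same $\lambda$. Our results are as follows.

- We construct a supervised selection that is accurate for all $\lambda$ and all queries in the span of the training documents. It keeps $O(d/\epsilon^{2/3})$ features for any full-rank data, and $O(d\log\kappa\log(1/\epsilon))$ features when the condition number is at most $\kappa$, where $\kappa\ge2$.

- We prove a lower bound that matches the construction for all $d$, $\kappa\ge2$ and $\epsilon\le1/2$. The hard corpus is explicit, and its documents are mutually orthogonal. The exponent $2/3$ is attained once $d$ and $\ln\kappa$ are at least $\epsilon^{-2/3}$.

- We show that $O(1/\epsilon^2)$ additional features give a per-query guarantee outside the span, and that the total is optimal. In particular, for $\kappa\le1/\epsilon$, the additive error bound of [5] is achievable with $O(d\log^2(1/\epsilon)+1/\epsilon^2)$ features.

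- We show that the labels are responsible for the gain. Without them, accuracy for all in-span queries requires $\Omega(\min\{d^2,d/\epsilon^2\})$ features, even when $\kappa=2$.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

Let $A\in\mathbb R^{n\times d}$ be a feature-document matrix of rank $d$, with thin SVD $A=U\Sigma V^T$ and condition number $\kappa_A=\sigma_{\max}/\sigma_{\min}$. Let $K=A^TA$, and let $y\in\{\pm1\}^d$ be the labels. Zero rows of $A$ affect no prediction, so we assume there are none. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *selection* is a vector $w\in\mathbb R^n_{\ge0}$, and its *size* is its number of nonzero entries. Feature $i$ is multiplied by $\sqrt{w_i}$ in both training and query documents. With $W=\mathrm{diag}(w)$ and $\tilde K=A^TWA$, the RLSC classifiers before and after selection are

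$$f_\lambda(q)=q^TA(K+\lambda I)^{-1}y,\qquad \tilde f_\lambda(q)=q^TWA(\tilde K+\lambda I)^{-1}y .$$

Write a query as $q=A\alpha+U^\perp\beta$, where the columns of $U^\perp$ are an orthonormal basis of the orthogonal complement of the range of $A$. If $\beta=0$, then $\tilde f_\lambda(q)-f_\lambda(q)=\alpha^Te(\lambda)$, where

$$e(\lambda)=\tilde K(\tilde K+\lambda I)^{-1}y-K(K+\lambda I)^{-1}y .$$

We call $w$ **$\epsilon$-accurate** if

$$\|e(\lambda)\|\le\epsilon\|y\|\quad\text{for all }\lambda>0. \tag{1}$$

Equivalently, the error is at most $\epsilon\|\alpha\|\|y\|$ for every in-span query and every $\lambda$.

For comparison, Theorem 1 of [5] gives, with probability $0.98$,

$$|\tilde f_\lambda(q)-f_\lambda(q)|\le2\epsilon\kappa_A\|\alpha\|\|y\|+\frac{2\epsilon}{\sigma_{\min}}\|\beta\|\|y\|. \tag{2}$$

The first term is derived there from an event that does not involve $\alpha$ or $\lambda$, so it is a guarantee of the form (1). Since $\|e(\lambda)\|\le\|y\|$ for every selection, that term is informative only when $\kappa_A<1/(2\epsilon)$.

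### 2.2 Related Work

Paul and Drineas [13] obtained the in-span part of (2) deterministically with $O(d/\epsilon^2)$ features, using the sparsifiers of Batson, Spielman and Srivastava [2]. Carathéodory's theorem preserves $K$ exactly with $O(d^2)$ features; see [11] for its use in regression. The best previous bound for (1) that we know of is therefore $O(\min\{d^2,d/\epsilon^2\})$. Removing the factor $\kappa_A$ from the first term of (2) is routine, by identity (9) below.

If $\lambda$ and $y$ are both known, Carathéodory's theorem gives $d$ features with $\tilde Kx=Kx$ for $x=(K+\lambda I)^{-1}y$, and then $e(\lambda)=0$. The difficulty of (1) thus comes from the quantifier over $\lambda$. Sketches and coresets for a prescribed regularization level are studied in [1, 9, 12]. Wang and Pilanci [18] use sketching to compute the whole path faster, without discarding features. Supervised selection that preserves an SVM margin appears in [14].

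We borrow several tools. Matrix partial coloring is due to Reis and Rothvoss [16], and linear constraints were added in [8, 10]. Controlling a quadratic form by avoiding its top eigenvectors is standard in that area [10, 15]. The rational approximation in Lemma 7 is classical in the study of Zolotarev numbers and rational Krylov methods [3, 7]. First- and second-order terms of an inverse are treated separately in the resistance sparsifiers of [4]. The effect behind our lower bound is related to the inversion bias of random sketches [6], although we must establish it for every choice of weights. Proposition 4 is a simple relative of known sparsification lower bounds [2, 17].

## 3. OUR MAIN ALGORITHM

Fix $\kappa\ge\max\{2,\kappa_A\}$ and put $T=\ln\kappa$. We parametrize the path by $t=\ln\lambda$. Define

$$g(t)=\frac1{2\cosh(t/2)},\qquad s_i=\ln\sigma_i^2,\qquad G_t=\mathrm{diag}\big(g(t-s_i)\big),\qquad z(t)=G_tV^Ty .$$

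Then $G_t=\sqrt\lambda\,\Sigma(\Sigma^2+\lambda I)^{-1}$, and $Uz(t)$ is $\sqrt\lambda$ times the weight vector of $f_\lambda$. The distortion caused by a selection is

$$E=U^T(W-I)U,$$

which is linear in $w-\mathbf 1$.

The algorithm in Figure 1 makes $E$ small in norm and imposes two families of linear equations on it. The global equations make $E$ vanish on a subspace close to the curve $z$. The local equations make the $i$th coordinate of $Ez(t)$ vanish on a fine grid near $t=s_i$, where that coordinate matters most.

> **Input:** $A$, $y$, $\kappa$, and a positive integer $k$.
>
> **Output:** A selection $w$ of size $O(dk)$.
>
> 1. If $k\ge d$, set $P=I$. Otherwise let $P$ be the projection of rank at most $2k+1$ that Lemma 7 gives for the curve $z$.
> 2. Impose the *global* equations $EP=0$.
> 3. Impose the *local* equations $(Ez(\tau))_i=0$ for all $i\le d$ and all $\tau\in k^{-1/2}\mathbb Z$ with $|\tau-s_i|\le\ln k$.
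> 4. Use Lemma 6 to find a selection that satisfies these equations and $\|E\|\le1/(2\sqrt k)$.

**Figure 1: The Path Selection algorithm.**

There are at most $3dk$ independent global equations and at most $d(2\sqrt k\ln k+1)\le3dk$ local ones.

## 4. OUR MAIN THEOREMS

Throughout, $d\ge1$, $\kappa\ge2$, $\epsilon\in(0,1/2]$, and

$$\varphi=T\ln\!\big(1+\epsilon^{-2/3}/T\big),\qquad \Phi=\min\{d,\varphi\}.$$

Note that $1/2\le\varphi\le\epsilon^{-2/3}$. Our first two theorems match each other.

**THEOREM 1.** *For every $A$ with $\kappa_A\le\kappa$ and every $y$, the Path Selection algorithm with a suitable $k=O(\Phi)$ returns an $\epsilon$-accurate selection of size $O(d\Phi)$.*

**THEOREM 2.** *There are a matrix $A$ with $d$ orthogonal columns and $\kappa_A\le\kappa$, and labels $y$, for which every $\epsilon$-accurate selection has size $\Omega(d\Phi)$.*

For $d\ge\epsilon^{-2/3}$, three special cases are:

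| Bound on the condition number | Optimal number of features |
|---|---|
| constant $\kappa$ | $\Theta(d\log(1/\epsilon))$ |
| $\kappa=1/\epsilon$ | $\Theta(d\log^2(1/\epsilon))$ |
| $\ln\kappa\ge\epsilon^{-2/3}$, or none | $\Theta(d/\epsilon^{2/3})$ |

The exponent $2/3$ can be explained as follows. Keeping about $k$ features per document creates correlations between long and short documents. These shrink the small eigenvalues of the kernel by a relative amount of about $1/k$. The algorithm can prevent this in about $k$ directions. Labels that are spread over more than $k$ spectral scales defeat it, but then each scale carries only a fraction $k^{-1/2}$ of $\|y\|$. The resulting error is $k^{-3/2}\|y\|$.

The next theorem covers arbitrary queries. Its error bound is smaller than that of (2).

**THEOREM 3.** *For every $A$ with $\kappa_A\le\kappa$ and every $y$, there is a distribution on $\epsilon$-accurate selections of size $O(d\Phi+\epsilon^{-2})$ such that, for each fixed $q$, with probability at least $0.99$,*

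$$|\tilde f_\lambda(q)-f_\lambda(q)|\le\epsilon\|\alpha\|\|y\|+\frac{\epsilon\|\beta\|\|y\|}{\sqrt{\lambda+\sigma_{\min}^2}}\quad\text{for all }\lambda>0. \tag{3}$$

*For some such $A$ and $y$, every distribution on $\epsilon$-accurate selections with this property has expected size $\Omega(d\Phi+\epsilon^{-2})$.*

Finally, we record what is possible without the labels.

**PROPOSITION 4.** *There is a matrix $A$ with $d$ columns and $\kappa_A\le2$ such that any selection that is $\epsilon$-accurate for at least 98% of the vectors $y\in\{\pm1\}^d$ has size $\Omega(\min\{d^2,d/\epsilon^2\})$.*

By averaging, this also applies to the worst-case size of any randomized unsupervised method that achieves (1) with probability $0.98$ for each $y$.

## 5. PROOF OF OUR MAIN THEOREMS

For $u>0$ we have $\sqrt{1+u}\,\ln(1+u)\le u\le(1+u)\ln(1+u)$. Taking $u=\epsilon^{-2/3}/T$ gives

$$\varphi\, e^{\varphi/(2T)}\le\epsilon^{-2/3}\le\varphi\, e^{\varphi/T}. \tag{4}$$

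### 5.1 Selection under linear constraints

We quote one result, which we apply only when $m$ is a large multiple of $d$.

**LEMMA 5** ([10, Theorem 1.1]). *Let $B_1,\dots,B_m$ be symmetric $d\times d$ matrices with $\sum_i|B_i|\preceq I$, and let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. One can deterministically find $x\in\mathcal H\cap[-1,1]^m$ such that $\|\sum_ix_iB_i\|\le16\sqrt{d/m}$ and $\Omega(m)$ coordinates of $x$ equal $\pm1$.*

The matrices $N,Z$ in the next lemma are needed only for Theorem 3. In Figure 1 they are zero.

**LEMMA 6.** *Let $\mathcal L\subseteq\mathbb R^n$ be a subspace of codimension at most $9dk$, and let $N,Z\succeq0$ be $n\times n$ matrices. There is a selection of size at most $Cdk$ with $w-\mathbf 1\in\mathcal L$, $\|E\|\le1/(2\sqrt k)$, and*

$$\mathrm{tr}\big(N(W-I)Z(W-I)\big)\le\frac{\mathrm{tr}N\cdot\mathrm{tr}Z}{dk}. \tag{5}$$

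*Proof.* The entrywise product $N\circ Z$ is positive semidefinite. The left side of (5) equals $|w-\mathbf 1|_*^2$, where $|v|_*=(v^T(N\circ Z)v)^{1/2}$ is a seminorm.

Start from $w=\mathbf 1$. We maintain the invariants

$$w-\mathbf 1\in\mathcal L,\qquad\sum_iw_iZ_{ii}=\mathrm{tr}Z,\qquad\sum_iw_iN_{ii}=\mathrm{tr}N,\qquad U^TWU\preceq2I .$$

While the size $s$ of $w$ exceeds $Cdk$, perform the following round. Let $J$ consist of the $m=\lceil s/2\rceil$ indices in the support with the smallest values of $w_iZ_{ii}$. Each of these values is at most $\mathrm{tr}Z/m$. Hence the positive semidefinite matrix $M=(w_iw_jN_{ij}Z_{ij})_{i,j\in J}$ has trace at most $\mathrm{tr}N\,\mathrm{tr}Z/m$.

Let $\mathcal H$ consist of those $x\in\mathbb R^J$ that are orthogonal to the top $\lfloor m/10\rfloor$ eigenvectors of $M$ and for which the update $w_i\leftarrow w_i(1+x_i)$, $i\in J$, preserves the three linear invariants. Its codimension is at most $m/10+9dk+2\le m/5$.

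Apply Lemma 5 with $B_i=\frac12w_iU_{(i)}^TU_{(i)}$, where $U_{(i)}$ is the $i$th row of $U$. After changing the sign of $x$ if necessary, $\Omega(m)$ of its coordinates equal $-1$. Perform the update. The weights remain nonnegative, and the size falls by a constant factor. The matrix $E$ moves by at most $32\sqrt{d/m}$. In the seminorm, $w$ moves by

$$\sqrt{x^TMx}\le\sqrt{(10\,\mathrm{tr}M/m)\|x\|^2}\le\sqrt{10\,\mathrm{tr}N\,\mathrm{tr}Z/m}.$$

Since the sizes decrease geometrically, the sum of $m^{-1/2}$ over the rounds performed up to any point is $O((Cdk)^{-1/2})$. For large $C$, this maintains the last invariant and gives both claimed bounds. ∎

### 5.2 The path is close to a small subspace

Put $\delta=k^{-1/2}e^{-k/(5T)}$. We use the elementary facts $\int g^2=1$ and $|g'|,|g''|\le g$, as well as the inequality

$$\sup_t\xi(t)^2\le\int(\xi^2+\xi'^2), \tag{6}$$

valid for smooth $\xi$ with $\xi,\xi'\in L^2(\mathbb R)$.

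**LEMMA 7.** *Let $D$ be a positive diagonal matrix whose diagonal entries have ratios at most $e^{3T}$. Let $v\in\mathbb R^d$ and $z(t)=e^{t/2}D^{1/2}(D+e^tI)^{-1}v$. There is an orthogonal projection $P$ of rank at most $2k+1$ such that, for all real $t$,*

$$\|(I-P)z(t)\|+\|(I-P)z'(t)\|\le C\delta\|v\| .$$

*Proof.* Choose an interval of length $3T$ containing all $\ln D_{ii}$. Let $t_0,\dots,t_k$ be equally spaced points of it, including both endpoints. Set

$$B(x)=\prod_{l=0}^k\frac{x-e^{t_l}}{x+e^{t_l}} .$$

Every factor has modulus at most one when $\mathrm{Re}\,x\ge0$. Each $\ln D_{ii}$ is within distance one of at least $\lfloor k/(3T)\rfloor$ of the points, and the corresponding factors have modulus at most $\tanh(1/2)<1/2$. Thus $b:=\|B(D)\|\le2e^{-k/(5T)}$.

For $\lambda>0$, the function $x\mapsto(1-B(\lambda)B(x))/(x+\lambda)$ is a linear combination of the functions $1/(x+e^{t_l})$. This is immediate if $\lambda$ is one of the $e^{t_l}$. Otherwise $B(\lambda)B(-\lambda)=1$, so the pole at $-\lambda$ cancels and partial fractions apply. Consequently, with

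$$\rho(t)=B(e^t)B(D)z(t),$$

both $z-\rho$ and its derivative take values in $S=\mathrm{span}\{z(t_0),\dots,z(t_k)\}$.

The function $B(e^t)$ is analytic and bounded by one for $|\mathrm{Im}\,t|\le1$. By Cauchy's estimate, its first two derivatives on the real line are bounded by $1$ and $2$. Since $z_i(t)=g(t-\ln D_{ii})v_i$, we get $\|\rho^{(j)}(t)\|\le5b\|z(t)\|$ for $j=0,1,2$. Therefore

$$M=\sum_{j=0}^2\int\rho^{(j)}(t)\rho^{(j)}(t)^T\,dt\qquad\text{satisfies}\qquad\mathrm{tr}M\le75b^2\|v\|^2 .$$

Let $P$ project onto the span of $S$ and the top $k$ eigenvectors of $M$ (all of them if $k\ge d$). For a unit vector $u$ with $Pu=0$, we have $u^Tz=u^T\rho$ and $u^TMu\le\mathrm{tr}M/k$. Applying (6) to $u^T\rho$ and to $u^T\rho'$ finishes the proof. ∎

### 5.3 The error on in-span queries

We now prove Theorem 1. Put $\theta=1/(2\sqrt k)$. If $k\ge d$ then $P=I$, and from here on we set $\delta=0$ in that case. The global equations and Lemma 7, applied with $D=\Sigma^2$ and $v=V^Ty$, give

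$$\|Ez(t)\|+\|Ez'(t)\|\le C\theta\delta\|y\| . \tag{7}$$

Let $R=(\Sigma^2+\lambda I)^{-1}$ and $H=\Sigma R\Sigma$. Then $\|H\|\le1$ and $\|(I+EH)^{-1}\|\le2$. Since $V^T\tilde KV=\Sigma^2+\Sigma E\Sigma$, the Woodbury identity gives

$$V^T(\tilde K+\lambda I)^{-1}V=R-R\Sigma(I+EH)^{-1}E\Sigma R . \tag{8}$$

We also have $e(\lambda)=\lambda[(K+\lambda I)^{-1}-(\tilde K+\lambda I)^{-1}]y$. Hence

$$V^Te(\lambda)=G_tEz(t)-G_tEH(I+EH)^{-1}Ez(t). \tag{9}$$

By (7), the second term has norm at most $C\theta^2\delta\|y\|$.

Consider the first term at a grid point $\tau\in k^{-1/2}\mathbb Z$. Its coordinates with $|\tau-s_i|\le\ln k$ vanish by the local equations. For the other coordinates, $g(\tau-s_i)\le e^{-|\tau-s_i|/2}\le k^{-1/2}$. Thus

$$\|G_\tau Ez(\tau)\|\le Ck^{-1/2}\theta\delta\|y\| .$$

By (7), the derivative of $G_tEz(t)$ has norm at most $C\theta\delta\|y\|$. Every real $t$ is within $k^{-1/2}$ of the grid, so the last display holds for all $t$, with a larger constant. Altogether,

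$$\sup_{\lambda>0}\|e(\lambda)\|\le C\,\frac\delta k\,\|y\|\le Ck^{-3/2}e^{-k/(5T)}\|y\| . \tag{10}$$

If $k\ge\min\{d,C_1\varphi\}$ with $C_1\ge8$, then either $\delta=0$ or, by (4),

$$\delta/k\le C_1^{-3/2}\big(\varphi e^{\varphi/T}\big)^{-3/2}\le C_1^{-3/2}\epsilon . \tag{11}$$

Taking $k=\min\{d,\lceil C_1\varphi\rceil\}$ with $C_1$ a large constant proves Theorem 1. ∎

### 5.4 What an accurate path reveals

The lower bound must allow arbitrary weights, so we cannot assume that $E$ is small. Instead, we recover spectral information directly from the path, using the classical Stieltjes inversion formula. For $h>0$, let

$$\psi(s)=e^{-s^2}\,\frac{\sin(\pi s/h)}{\pi s/h},\qquad\Gamma=e^{\pi^2(1+1/h)} .$$

**LEMMA 8.** *Let $\mu>0$, and let $\Psi(s)$ be either $\psi(s)$ or $e^s\psi(s)$. Define $F(x)=\Psi(\ln(x/\mu))$ for $x>0$ and $F(0)=0$. Every $\epsilon$-accurate selection satisfies*

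$$\|F(\tilde K)y-F(K)y\|\le\Gamma\epsilon\|y\| .$$

*Proof.* Put $\xi(t)=(\Psi(t+i\pi)-\Psi(t-i\pi))/(2\pi i)$. The bound $|\sin\zeta/\zeta|\le e^{|\mathrm{Im}\,\zeta|}$ gives $|\psi(t\pm i\pi)|\le\Gamma e^{-t^2}$. For either choice of $\Psi$, it follows that $\int|\xi|\le\Gamma e^{1/4}/\sqrt\pi\le\Gamma$.

The function $\Psi$ is entire and decays rapidly in the strip $|\mathrm{Im}\,\zeta|\le\pi$, so $\int\xi=0$. For real $s$, integrate $\Psi(\zeta)/(1-e^{s-\zeta})$ around this strip. The only possible pole is at $\zeta=s$, with residue $\Psi(s)$. Hence

$$\Psi(s)=-\int\frac{\xi(t)}{1+e^{s-t}}\,dt=\int\xi(t)\frac{e^s}{e^s+e^t}\,dt .$$

Thus $F(x)=\int\xi(t)\,x/(x+\mu e^t)\,dt$ for all $x\ge0$. It follows that $F(\tilde K)y-F(K)y=\int\xi(t)\,e(\mu e^t)\,dt$, and (1) gives the claim. ∎

### 5.5 The hard corpus

We now prove Theorem 2. First consider $A=I$. Letting $\lambda\to0$ in (1) shows that at most $\epsilon^2d\le d/4$ features can be dropped. This settles the case in which $\Phi$ is below any fixed constant.

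Otherwise, let $k\ge2$ be the largest power of two not exceeding $c\Phi$, for a small constant $c\le1/2$, and put $h=2T/k$. By (4), if $c$ is small enough then

$$\Gamma\epsilon k^{3/2}=e^{\pi^2}\epsilon k^{3/2}e^{\pi^2k/(2T)}\le e^{\pi^2}c^{3/2}\epsilon\big(\varphi e^{\varphi/(2T)}\big)^{3/2}\le\frac1{240}. \tag{12}$$

**The construction.** Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{k-1}\in\{\pm1\}^k$ be the columns of a Hadamard matrix. A *block* has $k^2$ features, indexed by pairs $(a,b)\in[k]^2$. Define vectors on these features by

$$u_a(a',b)=\frac{\mathbb 1[a'=a]}{\sqrt k},\qquad p_j(a,b)=\frac{\chi_j(b)}k .$$

The vectors $u_1,\dots,u_k,p_1,\dots,p_{k-1}$ are orthonormal. Put $\mu_j=e^{-jh}$. The block's matrix $A_0$ has as its columns the $k$ *long* documents $u_a$ and the $k-1$ *short* documents $\sqrt{\mu_j}\,p_j$, $1\le j<k$.

Let $A$ be the direct sum of $m=\lfloor d/(2k-1)\rfloor\ge d/(4k)$ blocks, padded with an identity matrix to reach $d$ columns. Then $\kappa_A\le e^{kh/2}=\kappa$. Take $y=\mathbf 1$. (Any other labeling can be obtained by negating documents together with their labels.)

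**Finding good blocks.** Fix an $\epsilon$-accurate selection. The matrix $\tilde K$ is block diagonal. In a given block, let $K_0$ and $\tilde K_0$ be the two kernels. For $0\le j<k$, put $F_j(x)=\psi(\ln(x/\mu_j))$ and

$$y_j=F_j(K_0)\mathbf 1,\qquad v_j=F_j(\tilde K_0)\mathbf 1,\qquad v_j^+=\tilde K_0v_j/\mu_j .$$

We have $F_j(\mu_i)=\mathbb 1[i=j]$. So $y_0$ is the indicator vector of the long documents, and for $j\ge1$, $y_j$ is the coordinate vector of the $j$th short document. Define $\eta_j\ge0$ by

$$\eta_j^2=\|v_j-y_j\|^2+\|v_j^+-y_j\|^2 .$$

By Lemma 8, for each $j$ the sum of $\eta_j^2$ over all blocks is at most $2\Gamma^2\epsilon^2d$. By Markov's inequality and (12), at least half of the blocks satisfy

$$\eta_0^2+\frac1k\sum_{j\ge1}\eta_j^2\le32\Gamma^2\epsilon^2k\le(\gamma/k)^2,\qquad\text{where }\gamma=\frac1{40}.$$

Call these blocks *good*. By Cauchy–Schwarz, a good block has

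$$\eta_0\le\gamma/k,\qquad\sum_{j\ge1}\eta_j\le\gamma . \tag{13}$$

**LEMMA 9.** *A good block retains at least $k^2/2$ features.*

*Proof.* On the retained features of the block, use the inner product $\langle x,x'\rangle_w=\sum_{a,b}w_{ab}x(a,b)x'(a,b)$. The vectors $u_a$ remain orthogonal because their supports are disjoint. Put $\omega_a=\|u_a\|_w^2$ and $\omega=\frac1k\sum_a\omega_a$. All entries of $p_j$ have modulus $1/k$, so

$$\|p_j\|_w^2=\omega\quad\text{for every }j. \tag{14}$$

*Step 1: the long documents keep their lengths.* We have $\|\tilde K_0\|\le\mathrm{tr}\tilde K_0\le2k\omega$. With $\Delta=y_0-v_0$, the identity $\tilde K_0y_0=v_0^++\tilde K_0\Delta$ gives

$$\|\tilde K_0y_0-y_0\|\le\eta_0(1+2k\omega)\le\gamma(1+2\omega).$$

The coordinate of $\tilde K_0y_0$ at long document $a$ is $\omega_a$. Hence $|\omega-1|\le\gamma(1+2\omega)$, which forces $\omega\le2$. It follows that $\|\tilde K_0y_0-y_0\|\le5\gamma$, and that $\omega_a\ge1-5\gamma$ for all $a$. Moreover,

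$$k\omega=y_0^T\tilde K_0y_0=y_0^Tv_0^++\Delta^Ty_0+\Delta^T(\tilde K_0y_0-y_0)\le k+2\sqrt k\,\eta_0+5\gamma\eta_0\le k+3\gamma . \tag{15}$$

*Step 2: the short documents stay nearly orthogonal to the long ones.* Let $\Pi$ be the $w$-orthogonal projection onto the span of the $u_a$. For $j\ge1$, put $x_j=A_0v_j/\sqrt{\mu_j}$. The definition of $v_j^+$ gives

$$\|x_j\|_w^2=v_j^Tv_j^+,\qquad\langle x_j,p_j\rangle_w=y_j^Tv_j^+,\qquad\langle x_j,u_a\rangle_w=\sqrt{\mu_j}\,v_j^+(a).$$

The first two identities, with (14) and $\eta_j\le1$, yield

$$\|p_j-x_j\|_w^2=\omega+v_j^Tv_j^+-2y_j^Tv_j^+\le\omega-1+3\eta_j .$$

Since $y_j$ vanishes on the long documents, the third identity yields

$$\|\Pi x_j\|_w^2=\sum_a\mu_jv_j^+(a)^2/\omega_a\le2\eta_j^2 .$$

Therefore $\|\Pi p_j\|_w^2\le2(\omega-1)+10\eta_j$. We also have $\|\Pi p_0\|_w^2\le\omega$. Summing and using (13) and (15),

$$\sum_{j=0}^{k-1}\|\Pi p_j\|_w^2\le1+19\gamma . \tag{16}$$

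*Step 3: counting.* Let $n_a$ be the number of retained features of the form $(a,b)$. It is positive because $\omega_a>0$. Parseval's identity for the Hadamard basis gives

$$\sum_{j=0}^{k-1}\|\Pi p_j\|_w^2=\sum_a\frac1{k^3\omega_a}\sum_j\Big(\sum_bw_{ab}\chi_j(b)\Big)^2=\sum_a\frac{\sum_bw_{ab}^2}{k^2\omega_a}.$$

Since $\sum_bw_{ab}=k\omega_a$, two applications of Cauchy–Schwarz bound this from below by

$$\sum_a\frac{\omega_a}{n_a}\ge\frac{(1-5\gamma)k^2}{\sum_an_a}.$$

Comparing with (16), we get $\sum_an_a\ge k^2(1-5\gamma)/(1+19\gamma)\ge k^2/2$. ∎

The selection therefore has size at least $(m/2)(k^2/2)\ge dk/16=\Omega(d\Phi)$. This proves Theorem 2. ∎

### 5.6 The error on arbitrary queries

We now prove Theorem 3, beginning with the upper bound. Put

$$D=\Sigma^2-\tfrac12\sigma_{\min}^2I,\qquad v=\Sigma D^{-1/2}V^Ty .$$

The diagonal entries of $D$ have ratios at most $2\kappa^2\le e^{3T}$, and $\|v\|\le\sqrt2\|y\|$. Let $\bar z$ and $\bar P$ be the corresponding curve and projection from Lemma 7, with $\bar P=I$ if $k\ge d$. Add the equations $E\bar P=0$ to those of Figure 1, for a total of at most $9dk$.

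Let $\mathcal W$ be the set of selections that satisfy all these equations, the bound $\|E\|\le\theta$, and the size bound of Lemma 6. Each member satisfies (10), and also $\|E\bar z(t)\|\le C\theta\delta\|y\|$ for all $t$. The set $\mathcal W$ is compact, since it is closed and $w_i\|U_{(i)}\|^2\le2$.

Let $q_\perp=U^\perp\beta$, so that $f_\lambda(q_\perp)=0$. Put $a=U^T(W-I)q_\perp=U^TWq_\perp$ and $\nu=\lambda+\sigma_{\min}^2/2$. Since $\bar z(\ln\nu)=\sqrt\nu\,\Sigma RV^Ty$, identity (8) gives

$$\sqrt\nu\,\tilde f_\lambda(q_\perp)=a^T\bar z(\ln\nu)-a^TH(I+EH)^{-1}E\bar z(\ln\nu).$$

By (6), for all $\lambda>0$,

$$\nu\,\tilde f_\lambda(q_\perp)^2\le a^TQa,\qquad\text{where }Q=2\int\big(\bar z\bar z^T+\bar z'\bar z'^T\big)\,dt+C\theta^2\delta^2\|y\|^2I . \tag{17}$$

The matrix $Q$ does not depend on $w$, $q$ or $\lambda$, and $\mathrm{tr}Q\le C(1+d\delta^2/k)\|y\|^2$.

Set $Z=UQU^T$. For each $N\succeq0$ of trace one, Lemma 6 supplies a member of $\mathcal W$ satisfying (5). Apply the minimax theorem to these matrices $N$ and the convex hull of $\{(W-I)Z(W-I):w\in\mathcal W\}$. It gives a distribution on $\mathcal W$ with

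$$\mathbf E\big[(W-I)Z(W-I)\big]\preceq\frac{\mathrm{tr}Q}{dk}\,I .$$

Hence, for every fixed $q$,

$$\mathbf E[a^TQa]\le C\Big(\frac1{dk}+\frac{\delta^2}{k^2}\Big)\|\beta\|^2\|y\|^2 .$$

Take $k=\lceil C_1(\Phi+1/(d\epsilon^2))\rceil$ with $C_1$ large. By (10) and (11), every member of $\mathcal W$ is $\epsilon$-accurate, and the last expectation is at most $\epsilon^2\|\beta\|^2\|y\|^2/200$. Markov's inequality, (17) and $2\nu\ge\lambda+\sigma_{\min}^2$ now give (3) with probability at least $0.99$. The size is $O(dk)=O(d\Phi+\epsilon^{-2})$.

For the lower bound, Theorem 2 supplies the term $\Omega(d\Phi)$. It remains to prove $\Omega(\epsilon^{-2})$ when $m=\lfloor1/(16d\epsilon^2)\rfloor\ge1$. Take $d$ documents with disjoint supports, each having $m$ entries equal to $m^{-1/2}$, so that $K=I$. Let $\lambda=1$, and let $q$ be the coordinate vector of feature $i$. Then $|f_1(q)|=1/(2\sqrt m)\ge2\epsilon\sqrt d$, which exceeds the right side of (3). If feature $i$ is dropped, then $\tilde f_1(q)=0$. So each of the $dm=\Omega(\epsilon^{-2})$ features must be retained with probability at least $0.99$. ∎

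### 5.7 Selection without labels

Finally, we prove Proposition 4. Let $k=\min\{d,\lfloor c/\epsilon^2\rfloor\}$ with $c=10^{-4}$. If $k<3$, take $A=I$ as in Section 5.5.

Otherwise, a block has $k$ documents and one feature for each pair of them, with value $k^{-1/2}$ on that pair and zero elsewhere. Its kernel $K_0$ has eigenvalues $(k-2)/k$ and $(2k-2)/k$. Let $A$ be the direct sum of $\lfloor d/k\rfloor\ge d/(2k)$ blocks, padded with an identity matrix. Then $\kappa_A\le2$.

Put $M=(K+I)^{-1}-(\tilde K+I)^{-1}$, so that $e(1)=My$. For uniformly random $y$, we have $\mathbf E\|My\|^2=\|M\|_F^2$ and $\mathbf E\|My\|^4\le3\|M\|_F^4$. By the Paley–Zygmund inequality, $\|My\|^2\ge\|M\|_F^2/2$ with probability at least $1/12$. The hypothesis therefore implies $\|M\|_F^2\le2\epsilon^2d$.

In at least half of the blocks, the corresponding block $M_0$ of $M$ satisfies $\|M_0\|_F^2\le8\epsilon^2k\le8c$. In such a block, $(K_0+I)^{-1}\succeq I/3$ implies $(\tilde K_0+I)^{-1}\succeq I/6$. Hence

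$$\|\tilde K_0-K_0\|_F^2=\|(\tilde K_0+I)M_0(K_0+I)\|_F^2\le18^2\cdot8c<0.26 .$$

Each dropped feature contributes $2/k^2$ to the left side through its own two off-diagonal entries. So at most $0.13k^2$ of the block's $\binom k2\ge k^2/3$ features are dropped, and $\Omega(dk)$ features remain in total. ∎

## 6. CONCLUSIONS

When one selection must serve the entire regularization path, the labels reduce the worst-case number of features per document from $\epsilon^{-2}$ to $\epsilon^{-2/3}$ for large $d$. On well-conditioned data they reduce it to $\log(1/\epsilon)$. Neither rate can be improved.

Several questions remain. Our lower bound assumes that the reduced problem uses the same $\lambda$ as the original, and we do not know how much retuning $\lambda$ could save. We have not optimized running time, and the distribution in Theorem 3 is obtained only through a minimax argument. It would also be interesting to find the corresponding rate for the hinge loss, whose path lacks the analyticity used in Lemmas 7 and 8.
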